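# The Pairwise Hinge Loss and the Price of Convexity in Ranking

Claude

*Autonomous unpublished manuscript*

## Abstract

Many methods for learning to rank minimize a convex function of one score per item and then sort the scores. No such surrogate is calibrated with respect to the pairwise disagreement loss. We determine how far from optimal these surrogates must be. With $n$ items, every convex surrogate can lead to $n-1$ times the Bayes risk, and the pairwise hinge loss never does worse. For surrogates that treat items symmetrically, the factor $n-1$ cannot be improved by using more scores per item or a different deterministic link. We also compute the exact factors of the logistic, squared hinge and exponential losses, which are $2n-3$, $\lfloor n^2/4\rfloor+1$ and $\infty$. Finally, we show that no symmetric, translation invariant convex surrogate achieves a constant factor, even when the majority preferences are acyclic.

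## 1 Introduction

Ranking from comparisons is the task of ordering $n$ items so as to contradict as few observed preferences as possible. The resulting loss, the pairwise disagreement, is discrete. It is usually replaced during training by a convex function of a score vector, and a ranking is obtained by sorting. RankSVM [1] uses the hinge loss of score differences, and RankBoost [2] uses the exponential loss. RankNet [3] and Bradley–Terry reward models use the logistic loss.

Duchi, Mackey and Jordan [4] showed that these losses are not calibrated: minimizing the surrogate risk need not minimize the pairwise disagreement. Calauzènes, Usunier and Gallinari [5] then showed that no convex function of the scores is calibrated.

These results leave two questions open. First, they do not say how large the failure is. They are compatible with a convex surrogate that always comes within a factor of two of the Bayes risk. Second, since all convex surrogates fail, they give no reason to prefer one over another. We answer both questions by finding the smallest approximation ratio of a convex surrogate, together with a surrogate that attains it.

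### 1.1 Related work

The closest results are the impossibility theorems of [4, 5]. In our terminology, they state that the approximation ratio is greater than $1$. Ramaswamy and Agarwal [6] showed that exact calibration requires a quadratic number of outputs, whatever the link. Calauzènes and Usunier [7] characterized the ranking losses that have calibrated convex surrogates under sorting, using connectedness of sets of minimizers.

Minimizing the pairwise disagreement is the minimum feedback arc set problem. Under the unique games conjecture, it has no polynomial-time constant-factor approximation [8]. However, it can be approximated within $O(\log n\log\log n)$ [9], so computational hardness cannot account for a polynomial ratio. When all pairs are compared equally often, sorting by the number of wins has ratio at most $5$ [10]. Like [4, 5], we allow pairs to be compared at arbitrary rates.

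Uncalibrated surrogates have been studied quantitatively in other settings. Ben-David et al. [11] showed that the hinge loss is essentially the best convex loss for linear classification with a margin. Struminsky et al. [12] gave additive guarantees for inconsistent quadratic surrogates. Recent work on reward models asks which social choice axioms a loss can satisfy [13, 14].

Our upper bound uses the discrete structure of the hinge loss. Gupte et al. [15] studied the pairwise hinge loss on integer scores under the name *agony*, and identified its dual as a circulation problem. Wang and Scott [16] showed that the Weston–Watkins hinge loss embeds a loss on ordered partitions, in the sense of Finocchiaro et al. [17]. Our main lower bound is a fixed point argument. Topological obstructions to aggregating preferences go back to Chichilnisky [18].

### 1.2 Our contributions

Theorem 3.1 shows that the optimal ratio is one less than the length of the longest cycle of possible comparisons, and that the hinge loss attains it. When all comparisons are possible, the ratio is $n-1$. The lower bound assumes neither symmetry, nor smoothness, nor the existence of minimizers. To our knowledge, it is the first unconditional lower bound for all convex surrogates that grows with $n$.

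Theorem 4.1 treats symmetric surrogates with any number of scores per item. The optimal ratio is $n-1$ over deterministic links and $n/2$ over randomized links.

Section 5 considers acyclic preferences. Theorem 5.1 gives the exact ratio of differentiable margin losses and shows that acyclicity does not improve it. Theorem 5.2 gives a lower bound of $\sqrt n/15$ under acyclicity for all symmetric, translation invariant convex surrogates.

### 1.3 Notations

Let $n\ge3$, $[n]=\{1,\dots,n\}$ and $E=\{(i,j)\in[n]^2:i\ne j\}$. For an edge $e=(i,j)$ and $s\in\mathbb R^n$, write $\bar e=(j,i)$ and $\Delta_e(s)=s_i-s_j$. The $i$-th basis vector is $\delta_i$, and $\mathbf 1$ is the all ones vector.

Cycles are directed and simple, and may have length two. We identify a cycle $C$ with its edge set and write $1_C\in\mathbb R^E$ for its indicator. A *circulation* is an $F\in\mathbb R_+^E$ with $\sum_eF_e\Delta_e(v)=0$ for all $v\in\mathbb R^n$. Every circulation is a nonnegative combination of indicators of cycles.

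A *ranking* is a linear order on $[n]$. It *violates* $(i,j)$ if it places $j$ before $i$. It *sorts* $s$ if $s_i\ge s_j$ whenever it places $i$ before $j$. A ranking violates at least one edge of every cycle, and never all of them.

### 1.4 Background

A label is an edge $(i,j)$, meaning that $i$ was preferred to $j$. The *pairwise disagreement* $\ell_e(\pi)$ is $1$ if the ranking $\pi$ violates $e$, and $0$ otherwise. A *surrogate* $L$ is a family of convex functions $L_e:\mathbb R^n\to\mathbb R_+$, $e\in E$. Each $L_e$ may depend on all $n$ scores.

We represent a label distribution by weights $W\in\mathbb R_+^E$, which need not be normalized. The risks and their optimal values are

$$\ell(\pi;W)=\sum_eW_e\ell_e(\pi),\qquad \ell^*(W)=\min_\pi\ell(\pi;W),$$

$$L(s;W)=\sum_eW_eL_e(s),\qquad L^*(W)=\inf_sL(s;W).$$

A sequence $(s^k)$ is *minimizing* for $W$ if $L(s^k;W)\to L^*(W)$.

**Definition 1.1 (Approximation ratio).** Let

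$$\Gamma_L(W)=\Big\{\tau:\ \inf_{s:\ \tau\text{ sorts }s}L(s;W)=L^*(W)\Big\}.$$

For a class $\mathcal W$ of weights, $\rho(L;\mathcal W)$ is the least $\rho\ge1$ such that $\ell(\tau;W)\le\rho\,\ell^*(W)$ for all $W\in\mathcal W$ and $\tau\in\Gamma_L(W)$. It is $\infty$ if no such $\rho$ exists. We write $\rho(L)$ when $\mathcal W=\mathbb R^E_+$.

Thus $\Gamma_L(W)$ consists of the rankings that occur at arbitrarily small excess surrogate risk, and $\rho=1$ is the usual notion of calibration. Since $L$ is continuous, the infimum is unchanged if $s$ is required to have distinct entries. The ratio therefore does not depend on how sorting breaks ties.

**Definition 1.2.** The *pairwise hinge loss* is $H_e(s)=h(\Delta_e(s))$, where $h(x)=\max\{0,1-x\}$.

In [4], a label may be a whole weighted graph $Y$, with loss $\ell(\pi;Y)$. Our results cover that setting. The upper bounds apply to $H(s;Y)$ with $W=\mathbb E\,Y$, and the lower bounds use only graphs with a single edge.

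## 2 The hinge loss on ordered partitions

An *ordered partition* $\mathbf S=(S_1,\dots,S_l)$, $l\ge1$, is a list of nonempty disjoint buckets with union $[n]$. Let $r_{\mathbf S}(i)$ be the index of the bucket containing $i$. A ranking *refines* $\mathbf S$ if it lists the buckets in order.

**Definition 2.1 ([15]).** The *agony* of $\mathbf S$ on the label $(i,j)$ is

$$A_{(i,j)}(\mathbf S)=\max\{0,\,1+r_{\mathbf S}(i)-r_{\mathbf S}(j)\}.$$

Clearly $A_e(\mathbf S)=H_e(-r_{\mathbf S})$. Conversely, every score vector is dominated by a mixture of ordered partitions. For $s\in\mathbb R^n$ and $\xi\in[0,1)$, let $\mathbf S(s,\xi)$ group the items by the value of $\lfloor s_i+\xi\rfloor$, in decreasing order.

**Lemma 2.2.** *Every ranking that sorts $s$ refines $\mathbf S(s,\xi)$. If $\xi$ is uniform on $[0,1)$, then $\mathbb E\,A_e(\mathbf S(s,\xi))\le H_e(s)$ for all $e$.*

*Proof.* The first claim holds because the floor function is monotone. Let $z_i=\lfloor s_i+\xi\rfloor$. The integer $\Delta_e(z)$ has mean $\Delta_e(s)$ and equals either its floor or its ceiling. Since $h$ is affine between consecutive integers, $\mathbb E\,H_e(z)=H_e(s)$.

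It remains to check that $A_e(\mathbf S)\le H_e(z)$ for $\mathbf S=\mathbf S(s,\xi)$ and $e=(i,j)$. Both sides are $0$ if $z_i>z_j$, and both are $1$ if $z_i=z_j$. If $z_i<z_j$, then $r_{\mathbf S}(i)-r_{\mathbf S}(j)\le z_j-z_i$. ∎

In particular, $H^*(W)$ is attained at an ordered partition. For weights of the form $W_{ij}=p_i$, this is the structural result of Wang and Scott [16]. The last step of the proof, which closes gaps between integer scores, is their argument. Rounding with a common threshold is a standard technique.

The next observation turns agony into a guarantee for rankings.

**Lemma 2.3.** *Let $\tau$ refine $\mathbf S$, and let $\tau'$ be obtained from $\tau$ by reversing each bucket. Then $\ell_e(\tau)+\ell_e(\tau')\le A_e(\mathbf S)$ for all $e$.*

*Proof.* Let $e=(i,j)$. The left side is $0$, $1$ or $2$ according as $r_{\mathbf S}(i)-r_{\mathbf S}(j)$ is negative, zero or positive. ∎

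## 3 Main results

Let $G\subseteq E$ be the set of labels that can occur, and let $\mathcal W_G$ be the class of weights supported on $G$. Assume that $G$ contains a cycle, and let $c(G)$ be the length of its longest cycle.

**Theorem 3.1.** *For every such $G$,*

$$\min_L\rho(L;\mathcal W_G)=\rho(H;\mathcal W_G)=c(G)-1,$$

*where the minimum is over all convex surrogates. In particular, $\min_L\rho(L)=\rho(H)=n-1$.*

**Corollary 3.2.** *Some convex surrogate is calibrated on $\mathcal W_G$ if and only if $G$ has no cycle of length three or more.*

We develop the upper and lower bounds separately and then combine them.

### 3.1 A risk bound for the hinge loss

**Proposition 3.3.** *If $W\in\mathcal W_G$ and $\tau$ sorts $s$, then*

$$\ell(\tau;W)+\ell^*(W)\le H(s;W)\qquad\text{and}\qquad H^*(W)\le c(G)\,\ell^*(W).\tag{1}$$

*Consequently,*

$$\ell(\tau;W)\le(c(G)-1)\,\ell^*(W)+H(s;W)-H^*(W).\tag{2}$$

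*Proof.* Apply Lemma 2.3 to $\mathbf S(s,\xi)$ and sum with weights $W_e$. Since $\ell(\tau';W)\ge\ell^*(W)$, we get

$$\ell(\tau;W)+\ell^*(W)\le\sum_eW_eA_e(\mathbf S(s,\xi)).$$

Averaging over $\xi$ and using Lemma 2.2 proves the first inequality.

For the second, we use the linear programming duality of [15]:

$$H^*(W)=\min_s\max_{0\le F\le W}\sum_eF_e(1-\Delta_e(s))=\max\Big\{\sum_eF_e:\ F\le W\text{ a circulation}\Big\}.$$

Write an optimal circulation as $F=\sum_Cf_C1_C$, where the cycles lie in $G$. Every ranking $\pi$ violates an edge of each cycle, so

$$\sum_eF_e\le c(G)\sum_Cf_C\le c(G)\,\ell(\pi;F)\le c(G)\,\ell(\pi;W).\qquad∎$$

In supervised learning, (2) can be applied to the conditional label distribution of each instance and then integrated. Hence the risk of any score function is at most $n-1$ times the Bayes risk, plus its excess hinge risk.

### 3.2 Balancing a cycle

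We now show that, for any surrogate, a cycle can be weighted so that the surrogate need not strictly respect any comparison that occurs.

**Lemma 3.4.** *Let $L$ be a surrogate and $C$ a cycle. There are a probability vector $w$ supported in $C$ and a minimizing sequence $(s^k)$ for $w$ such that $\Delta_e(s^k)\le0$ whenever $w_e>0$.*

*Proof.* Let $\Sigma$ be the simplex of probability vectors on $C$. For $\eta>0$ and $w\in\Sigma$, let $s_\eta(w)$ be the unique minimizer of $L(s;w)+\eta\|s\|^2$. Since $L\ge0$, all these points lie in the ball $\eta\|s\|^2\le\max_eL_e(0)$. Uniqueness and joint continuity of the objective then imply that $s_\eta$ is continuous on $\Sigma$.

Let $x(w)=(\Delta_e(s_\eta(w)))_{e\in C}$. By Brouwer's theorem, the map sending $w$ to the Euclidean projection of $w-x(w)$ onto $\Sigma$ has a fixed point $w^\eta$. The optimality condition for the projection reads

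$$\langle x(w^\eta),\,w'-w^\eta\rangle\ge0\qquad\text{for all }w'\in\Sigma.$$

Thus $w^\eta$ is supported on the smallest entries of $x(w^\eta)$. The entries sum to zero because $C$ is a cycle, so the smallest ones are nonpositive.

Choose $\eta_k\to0$ such that $w^k:=w^{\eta_k}$ converges to some $w\in\Sigma$, and put $s^k=s_{\eta_k}(w^k)$. After discarding finitely many terms, $w_e>0$ implies $w_e^k>0$, and hence $\Delta_e(s^k)\le0$.

Let $\theta_k=\max_{e:\,w_e>0}w_e/w_e^k$, so that $\theta_k\to1$. Since $L\ge0$, for every $s$ we have

$$L(s^k;w)\le\theta_kL(s^k;w^k)\le\theta_k\big(L(s;w^k)+\eta_k\|s\|^2\big)\longrightarrow L(s;w).$$

Therefore $(s^k)$ is minimizing for $w$. ∎

### 3.3 Proof of Theorem 3.1

Let $c=c(G)$. If $\tau\in\Gamma_H(W)$, taking the infimum in (2) over the vectors sorted by $\tau$ gives $\ell(\tau;W)\le(c-1)\ell^*(W)$. Hence $\rho(H;\mathcal W_G)\le c-1$.

Now let $L$ be any surrogate, and apply Lemma 3.4 to a cycle $C\subseteq G$ of length $c$. Any ranking that sorts infinitely many $s^k$ belongs to $\Gamma_L(w)$.

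Suppose first that $w$ vanishes on some edge of $C$. Then $\ell^*(w)=0$. Fix $e$ with $w_e>0$. Each $s^k$ is sorted by a ranking that violates $e$, and there are finitely many rankings. So some $\tau\in\Gamma_L(w)$ has positive risk, and the ratio is infinite.

Otherwise, $\Delta_e(s^k)\le0$ on all of $C$, so the items of $C$ are tied in every $s^k$. Write the cycle as $i_1\to\dots\to i_c\to i_1$, where $e_*=(i_c,i_1)$ has the smallest weight. Then $\ell^*(w)=w_{e_*}>0$. Each $s^k$ is sorted by a ranking that lists these items as $i_c,\dots,i_1$. Such a ranking violates every edge of $C$ except $e_*$. Hence some $\tau\in\Gamma_L(w)$ has risk at least $(c-1)\ell^*(w)$. ∎

## 4 Other links

One might hope to do better by learning a vector for each item and decoding these vectors in a more elaborate way. In this section, a surrogate is a family of convex functions $L_e:(\mathbb R^d)^n\to\mathbb R_+$, for any $d\ge1$.

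A permutation $\sigma$ acts on outputs by $(\sigma s)_{\sigma(i)}=s_i$. We call $L$ *symmetric* if $L_{(\sigma(i),\sigma(j))}(\sigma s)=L_{(i,j)}(s)$ for all $\sigma,i,j,s$.

A *link* $\psi$ maps outputs to rankings, possibly at random. The ratio of $(L,\psi)$ is the least $\rho$ such that

$$\limsup_k\mathbb E\,\ell(\psi(s^k);W)\le\rho\,\ell^*(W)$$

for every $W$ and every minimizing sequence for $W$.

**Theorem 4.1.** *Over all $d$ and all symmetric convex surrogates, the smallest ratio is $n-1$ for deterministic links and $n/2$ for randomized links. The hinge loss attains both with $d=1$.*

*Proof.* Let $Z$ be the subspace on which $s_1=\dots=s_n$. By symmetry, all the $L_e$ restrict to the same function $f$ on $Z$. Choose $s^k\in Z$ with $f(s^k)\to\inf_Zf$.

Let $C$ be any cycle of length $n$, so that $\ell^*(1_C)=1$. The convex function $L(\cdot\,;1_C)$ is invariant under rotation along $C$. The average of the $n$ rotations of any point lies in $Z$. Hence $(s^k)$ is minimizing for every such $1_C$ simultaneously.

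Pass to a subsequence along which the distribution of $\psi(s^k)$ converges. If $\psi$ is deterministic, the limit is a single ranking, and this ranking violates $n-1$ edges of some $C$. In general, the risks of any ranking on a cycle $C$ and on its reverse sum to $n$. So one of the two limiting expected risks is at least $n/2$.

Theorem 3.1 gives the deterministic upper bound. For the randomized one, let $\psi(s)$ draw $\mathbf S(s,\xi)$ and order each bucket uniformly at random. Lemmas 2.2 and 2.3 give $\mathbb E\,\ell(\psi(s);W)\le H(s;W)/2$. By (1), $H^*(W)\le n\,\ell^*(W)$. ∎

## 5 Acyclic preferences

We return to one score per item and the sorting link. The lower bounds so far use cyclic preferences.

Following [4], call $W$ *acyclic* if the graph $\{e:W_e>W_{\bar e}\}$ has no cycle, and let $\mathcal A$ be the class of such weights. For $W\in\mathcal A$, a Bayes optimal ranking simply follows the majority on every pair, and $\ell^*(W)=\sum_{i<j}\min\{W_{ij},W_{ji}\}$.

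We first consider margin losses $L^\phi_e(s)=\phi(\Delta_e(s))$.

**Theorem 5.1.** *Let $\phi:\mathbb R\to\mathbb R_+$ be convex, differentiable and nonincreasing, with $\phi'(0)<0$. Put $\lambda(x)=\phi'(x)/\phi'(0)$ and $B=\sup\{x:\lambda(x)>0\}\in(0,\infty]$. Then*

$$\rho(L^\phi)=\rho(L^\phi;\mathcal A)=1+\max_{1\le j\le n-2}(n-1-j)\,\lambda(-jB),$$

*where $\lambda(-\infty)$ denotes a limit. Moreover, $\rho(H;\mathcal A)=n-1$.*

Substituting the standard losses gives the following values.

| Loss | $\phi(x)$ | Ratio, with or without acyclicity |
|---|---|---|
| Hinge | $\max\{0,1-x\}$ | $n-1$ |
| Logistic | $\log(1+e^{-x})$ | $2n-3$ |
| Squared hinge | $\max\{0,1-x\}^2$ | $\lfloor n^2/4\rfloor+1$ |
| Exponential | $e^{-x}$ | $\infty$ |

The proof, in Appendix A, shows that the slopes at an optimum form a circulation. This reduces the upper bound to a single cycle.

A general surrogate has more freedom, because each comparison can act on all the scores. This freedom is still not enough for a constant ratio. Call $L$ *translation invariant* if $L_e(s+x\mathbf 1)=L_e(s)$ for all $e,s,x$.

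**Theorem 5.2.** *Every symmetric, translation invariant convex surrogate satisfies $\rho(L;\mathcal A)\ge\sqrt n/15$.*

The proof is in Appendix B. It considers a score vector with one item on top and all others tied. A small ratio yields a direction that separates the tied items while changing the loss of each pair of opposite labels by a bounded amount. Monotonicity of subgradients shows that such a direction can separate only $O(\rho^2)$ items.

## 6 Conclusion and future work

We proved that the best approximation ratio of a convex surrogate for the pairwise disagreement is exactly $n-1$, and that the pairwise hinge loss attains it with a linear risk bound. The logistic loss is within a factor of two of this optimum, while the squared hinge and exponential losses are much worse.

Two questions remain. Under acyclicity, our bounds are exact for the margin losses of Theorem 5.1, but for general symmetric, translation invariant surrogates they leave a gap between $\sqrt n/15$ and $n-1$. We also have not determined the best constant when all pairs are compared equally often.

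# Appendices

## A Proof of Theorem 5.1

The function $\lambda$ is continuous, nonnegative and nonincreasing, with $\lambda(0)=1$. It is positive exactly on $(-\infty,B)$. It tends to $0$ at $+\infty$ because $\phi$ is bounded below. Let $M$ be the claimed value of the ratio.

### A.1 Upper bound

Assume $M<\infty$. Let $\tau\in\Gamma_{L^\phi}(W)$, and let $(s^k)$ be a minimizing sequence sorted by $\tau$. We consider only edges with $W_e>0$.

Since $\phi(x)\to\infty$ as $x\to-\infty$, each sequence $\Delta_e(s^k)$ is bounded below. Pass to a subsequence on which $\Delta_e(s^k)\to x_e\in(-\infty,\infty]$ for every $e$. Put $F_e=W_e\lambda(x_e)$.

For $v\in\mathbb R^n$ and $\epsilon\in\mathbb R$,

$$\sum_eW_e\,\phi(x_e+\epsilon\Delta_e(v))=\lim_kL^\phi(s^k+\epsilon v;W).$$

This expression is minimized at $\epsilon=0$, and the terms with $x_e=\infty$ are constant in $\epsilon$. Differentiating gives $\sum_eF_e\Delta_e(v)=0$. So $F$ is a circulation, and we may write $F=\sum_Cf_C1_C$ with $f_C>0$.

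Define $W^C_e=f_C/\lambda(x_e)$ for $e\in C$, and $W^C_e=0$ otherwise. Then $\sum_CW^C\le W$, with equality on the edges where $F_e>0$. These include all edges violated by $\tau$, since such edges have $x_e\le0$. Therefore

$$\ell(\tau;W)=\sum_C\ell(\tau;W^C),\qquad \ell^*(W)\ge\sum_C\ell^*(W^C),$$

and it suffices to bound the ratio for each $W^C$.

Suppose $\tau$ respects $j\ge1$ edges of $C$. These edges have $0\le x_e<B$, the others have $x_e\le0$, and $\sum_{e\in C}x_e=0$. Hence $x_{\min}:=\min_{e\in C}x_e$ is at least $-jB$ and is attained at a violated edge. Also $\ell^*(W^C)=f_C/\lambda(x_{\min})$. Thus

$$\frac{\ell(\tau;W^C)}{\ell^*(W^C)}=\sum_{e\in C\text{ violated}}\frac{\lambda(x_{\min})}{\lambda(x_e)}.$$

One term equals $1$. There are at most $n-1-j$ other terms, each at most $\lambda(-jB)$. The sum is therefore at most $M$.

### A.2 Lower bound

Fix $1\le j\le n-2$. Take $0<x<B$ large enough that $\lambda(jx)<1$. Choose $s$ with $s_i-s_{i+1}=x$ for $i\le j$ and $s_{j+1}=\dots=s_n$. Define

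$$W_{i,i+1}=\begin{cases}1/\lambda(x)&i\le j,\\ 1&j<i<n,\end{cases}\qquad W_{1n}=W_{n1}=y:=\frac1{\lambda(-jx)-\lambda(jx)},$$

and let all other weights be zero. Then $W\in\mathcal A$ and $\ell^*(W)=y$.

The numbers $W_e\lambda(\Delta_e(s))$ send one unit of flow along $1\to2\to\dots\to n$ and a net flow of one unit from $n$ to $1$. They form a circulation, so the gradient of $L^\phi(\cdot\,;W)$ vanishes at $s$.

The ranking $(1,\dots,j,n,n-1,\dots,j+1)$ sorts $s$ and has risk $n-1-j+y$. Hence

$$\rho(L^\phi;\mathcal A)\ge1+(n-1-j)\big(\lambda(-jx)-\lambda(jx)\big).$$

Letting $x\uparrow B$ and maximizing over $j$ gives $\rho(L^\phi;\mathcal A)\ge M$.

For the hinge loss, take $j=x=1$ and give weight $1$ to the same $n+1$ edges. At $s$, we may choose the slope of $h$ to be $0$ on $(1,n)$ and $-1$ on the other edges. The resulting subgradient is zero, so $s$ is optimal. The ranking above has risk $n-1$, while $\ell^*(W)=1$. Theorem 3.1 gives the matching upper bound. ∎

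## B Proof of Theorem 5.2

Let $\rho=\rho(L;\mathcal A)$, $K=\rho-1$ and $m=n-1$. Label the items $0,1,\dots,m$. The claim is immediate if $n\le225$ or $K>(m-1)/2$, so assume $m\ge225$ and $K\le(m-1)/2$.

We use two facts about subgradients. By translation invariance, their coordinates sum to zero. By convexity, they are *monotone*: $\langle g-g',s-s'\rangle\ge0$ whenever $g\in\partial L_e(s)$ and $g'\in\partial L_e(s')$.

### B.1 A certificate for the ratio

As in [6], we use subgradients to describe distributions for which a given point is optimal.

**Lemma B.1.** *Let $\tau$ sort $s$, let $g^e\in\partial L_e(s)$ for each $e$, and let $\pi$ be any ranking. There is $v\in\mathbb R^n$ such that, for every edge $e$ that $\pi$ does not violate,*

$$\langle g^e,v\rangle\le-\ell_e(\tau)\qquad\text{and}\qquad\langle g^e+g^{\bar e},v\rangle\le K.$$

*Proof.* Suppose that numbers $x_e,y_e\ge0$, indexed by these edges, satisfy

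$$\sum_e\big(x_eg^e+y_e(g^e+g^{\bar e})\big)=0.$$

Set $W_e=x_e+y_e$ and $W_{\bar e}=y_e$. Then $W\in\mathcal A$, $\ell^*(W)=\sum_ey_e$, and $s$ minimizes $L(\cdot\,;W)$. The definition of $\rho$ gives

$$\sum_ex_e\ell_e(\tau)+\sum_ey_e\le\rho\sum_ey_e.$$

That is, $-\sum_ex_e\ell_e(\tau)+K\sum_ey_e\ge0$. By Farkas' lemma, the stated system is feasible. ∎

### B.2 Choosing the score vector

Define convex functions on $\mathbb R$ by

$$P(x)=L_{01}(x\delta_0),\qquad Q(x)=L_{10}(x\delta_0)=L_{01}(x\delta_1).$$

Consider unit weights on the edges $(0,j)$, $j\in[m]$. Averaging over permutations of $[m]$ and translating shows that the optimal surrogate risk is $m\inf P$. If $P'(0+)\ge0$, this value is approached with $x\le0$. A ranking that puts item $0$ last would then belong to $\Gamma_L$, although the Bayes risk is zero. Since $\rho<\infty$, we conclude that $P'(0+)<0$. The edges $(j,0)$ similarly give $Q'(0-)>0$. Put

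$$t=\tfrac12\min\{-P'(0+),\,Q'(0-)\}>0.$$

The *mirror image* of $L$ is $\tilde L_{ij}(s)=L_{ji}(-s)$. It is symmetric and translation invariant. Reversing all edges and rankings shows that it has the same $\rho$, and it also has the same $t$.

**Lemma B.2.** *After possibly replacing $L$ by $\tilde L$, there are $D>0$ and $g\in\partial L_{01}(D\delta_0)$ with $g_0=-t$ and $g_1\ge t$.*

*Proof.* Since $P,Q\ge0$, the function $P(x)+tx$ has a minimizer $D>0$, and $Q(x)-tx$ has a minimizer $-D'<0$. By the chain rule for subdifferentials, there are

$$g\in\partial L_{01}(D\delta_0)\text{ with }g_0=-t,\qquad g'\in\partial L_{01}(-D'\delta_1)\text{ with }g'_1=t.$$

Monotonicity gives $D(-t-g_0')+D'(g_1-t)\ge0$. Hence $g_1\ge t$ or $-g'_0\ge t$. In the first case we are done. In the second, $-g'\in\partial\tilde L_{10}(D'\delta_1)$, and exchanging items $0$ and $1$ gives the claim for $\tilde L$. ∎

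Fix $s=D\delta_0$. Take $g^{01}=g$, and choose any $g^{10}\in\partial L_{10}(s)$ and $g^{12}\in\partial L_{12}(s)$. Average each of these three vectors over the permutations of $[m]$ that fix its label. By symmetry, they remain subgradients. Define all other $g^e$ by permuting $[m]$.

There are then constants $a,b,\alpha,\beta,\gamma,\kappa$ with the following property. For every $v=(v_0,u_1,\dots,u_m)$ with $\sum_iu_i=0$, and all distinct $i,j\in[m]$,

$$\langle g^{ij},v\rangle=\gamma v_0-au_i+bu_j,\qquad \langle g^{0j},v\rangle=-tv_0+\alpha u_j,\qquad \langle g^{j0},v\rangle=\kappa v_0-\beta u_j.\tag{3}$$

The common value of $g^{01}_2,\dots,g^{01}_m$ is $(t-g_1)/(m-1)\le0$, so $\alpha\ge g_1$. Also $\kappa\in\partial Q(D)$, so $\kappa\ge Q'(0-)$. Thus

$$\alpha\ge t,\qquad\kappa\ge2t.\tag{4}$$

**Lemma B.3.** *These constants satisfy*

$$(m-1)\gamma+\kappa-t\ge0,\tag{5}$$

$$a+(m-1)b\le(m+1)(\kappa+\gamma)-\beta,\tag{6}$$

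$$(m-1)a+b\ge-(m+1)\gamma-\alpha.\tag{7}$$

*Proof.* The function $\sum_eL_e$ is convex and invariant under permutations and translations, so it is minimized at $0$. Its subgradient $\sum_eg^e$ at $D\delta_0$ therefore has a nonnegative $0$-th coordinate. This is (5).

Exchanging coordinates $0$ and $2$ of $g^{10}$ gives a subgradient of $L_{12}$ at $D\delta_2$. Monotonicity between this point and $D\delta_0$ yields

$$\langle g^{10}+g^{12},\delta_0-\delta_2\rangle\ge0.$$

Evaluating (3) at $v=m(\delta_0-\delta_2)+\mathbf 1$ gives (6).

Likewise, exchanging coordinates $0$ and $1$ of $g^{02}$ yields $\langle g^{02}+g^{12},\delta_0-\delta_1\rangle\ge0$. Evaluating (3) at $v=m(\delta_0-\delta_1)+\mathbf 1$ gives

$$(m+1)(\gamma-t)+\alpha+(m-1)a+b\ge0,$$

which implies (7). ∎

### B.3 Bounding the number of items

Apply Lemma B.1 with $\pi=(0,1,\dots,m)$ and $\tau=(0,m,\dots,1)$. Translate the resulting vector $v=(v_0,u)$ so that $\sum_iu_i=0$. By (3),

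$$\gamma v_0-au_i+bu_j\le-1\qquad(i<j),\tag{8}$$

$$2\gamma v_0+(b-a)(u_i+u_j)\le K\qquad(i\ne j),\tag{9}$$

$$\alpha u_j\le tv_0\qquad(j\in[m]),\tag{10}$$

$$(\kappa-t)v_0+(\alpha-\beta)u_j\le K\qquad(j\in[m]).\tag{11}$$

Let $U=\max_iu_i\ge0$. We collect the following consequences.

- By (4) and (10), $v_0\ge U$.
- Averaging (11) gives $(\kappa-t)v_0\le K$. With (4) and (10), this yields $\kappa U\le2K$ and $\alpha U\le K$.
- Applying (11) at an index with $u_j=U$ gives $-\beta U\le K$.
- Averaging (9) gives $\gamma v_0\le K/2$, and hence $\gamma U\le K/2$.
- By (5), $\gamma v_0\ge-K/(m-1)\ge-1/2$.

Multiplying (6) and (7) by $U/m$ now gives

$$\frac{a+(m-1)b}{m}\,U\le3K,\qquad\frac{(m-1)a+b}{m}\,U\ge-3K.$$

Both fractions lie between $a$ and $b$. So there is $\theta\in[0,1]$ such that $q=(1-\theta)a+\theta b$ satisfies

$$|q|\,U\le3K.\tag{12}$$

Put $z_i=(b-a)u_i$, so that $\sum_iz_i=0$. By (9), $z_i+z_j\le K+1=\rho$ for $i\ne j$. Averaging over $j\ne i$ gives $z_i\le2\rho$. Rewriting (8), and using $\gamma v_0\ge-1/2$, gives

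$$q(u_i-u_j)\ge\tfrac12+\theta z_i+(1-\theta)z_j\qquad(i<j).\tag{13}$$

Let $J=\{i\in[m]:z_i\ge-1/4\}$. We distinguish two cases.

**Case 1: $u_i\le0$ for all $i\notin J$.** Since $\sum_iz_i=0$, we have $(m-|J|)/4\le2\rho|J|$, and so $m\le9\rho|J|$.

The numbers $|q|u_i$, $i\in J$, have nonnegative mean. By (13), they differ pairwise by at least $1/4$. Their maximum is therefore at least $(|J|-1)/8$. By (12), $|J|\le1+24K\le24\rho$. Hence $m\le216\rho^2$.

**Case 2: $u_i>0$ for some $i\notin J$.** Then $a>b$ and $(a-b)U>1/4$. For every $j$, we have $(a-b)(-u_j)=z_j\le2\rho$, and thus $-u_j\le8\rho U$.

Sum (13) over the consecutive pairs $(i,i+1)$ and use $\sum_iz_i=0$. Together with (12), this gives

$$\frac{m-1}2-2\rho\le\frac{m-1}2-\theta z_m-(1-\theta)z_1\le q(u_1-u_m)\le(1+8\rho)|q|U\le27\rho^2.$$

Hence $m\le59\rho^2$.

In both cases $n=m+1\le225\rho^2$, which proves the theorem. ∎
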